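# Least dimension of primal and dual solution sets in convex semidefinite reformulations of the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rewriting a second-order cone constraint with the arrow matrix destroys uniqueness of Lagrange multipliers. We determine how much of this loss can be avoided by a convex $C^1$ semidefinite reformulation of the cone that admits multipliers, with any number of auxiliary variables and an auxiliary cost. Let $a$ and $b$ be the dimensions of the primal and dual sets into which it turns an interior point. For the cone in $\mathbb R^{m+1}$, $m\ge2$, and blocks of order at most $r\ge2$, the least value of $\max(a,b)$ is exactly $\lceil (m-1)/\nu(r)\rceil-1$, where $\nu(r)$ is a Hurwitz–Radon number. For total order at most $N$, we find the least value of $a+b$ up to $O(\sqrt m+\log N)$. The proofs rest on an extension of the Hurwitz–Radon bound to arbitrary spaces of real matrices.

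**Key-words:** Second-order cone, semidefinite representation, uniqueness of multipliers, degeneracy, Hurwitz–Radon numbers.

## 1 Introduction

Consider the problem
$$\operatorname{Min}_x\ f(x);\quad g^j(x)\in Q_{m+1},\quad j=1,\dots,J,\tag{SOCP}$$
with $C^1$ data, where $Q_{m+1}:=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m;\ s_0\ge\|\bar s\|\}$. Throughout, $m\ge2$ and $n:=m-1$. Matrices are real, with inner product $A\cdot B:=\operatorname{Tr}(A^\top B)$ and the associated norm. We write $\mathcal S^r$ for the symmetric matrices of order $r$, $\succeq$ for the semidefinite order, and $K^+$ for the positive polar of a cone $K$. The usual passage from (SOCP) to a semidefinite program is
$$s\in Q_{m+1}\quad\text{iff}\quad \operatorname{Arw}(s):=\begin{pmatrix}s_0&\bar s^\top\\ \bar s&s_0I_m\end{pmatrix}\succeq0.\tag{1}$$

Bonnans and Ramírez proved that (1) preserves the optimal partition of a linear problem, but can turn a unique multiplier into a continuum [3, Prop. 11 and Example 21]. The correspondence between the solutions of the two problems is also studied by Sim and Zhao [12] and by Sampourmahani, Mohammadisiahroudi and Terlaky [10].

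We ask how far a different reformulation can improve on this. We allow auxiliary variables, several blocks, nonlinear convex constraints and an additional convex cost. The reformulation must be $C^1$, admit multipliers, and depend only on the cone. It then has a *primal defect* $a$ and a *dual defect* $b$. Each inactive constraint creates an $a$-dimensional set of primal solutions, and each interior multiplier creates a $b$-dimensional set of multipliers. For (1), $a=0$ and $b=m(m+1)/2$.

Write $h=2^{4c+e}h'$ with $h'$ odd and $0\le e\le3$, and set
$$\rho(h):=8c+2^e,\qquad \nu(r):=\max\{\rho(h);\ 2h\le r\}.$$
Then $2\log_2r-4<\nu(r)\le2\log_2r$. Our main inequality says that, if all blocks have order at most $r$, where $r\ge4$, then
$$m-1\le\nu(r)\big(\min(a,b)+1\big)+|a-b|.\tag{2}$$
For every $r\ge2$, the least value of $\max(a,b)$ is $\lceil n/\nu(r)\rceil-1$, and a linear reformulation attains it. We also find, up to $O(\sqrt m+\log N)$, the least value of $a+b$ when the sum of the block orders is at most $N$. For $\lceil2\sqrt n\rceil\le N\le2n$ it is $m-\frac38N+O(\sqrt m)$.

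The lower bounds hold for every proper cone having a cross-section with a positively curved piece of boundary. The gain from large blocks does not extend to all these cones. For the cone of the $\ell_\gamma$ norm, with $1<\gamma<\infty$ and $\gamma\ne2$, we prove $a+b\ge(m-7)/2$ whatever the size.

Size alone is well understood. After the partial results of Kummer [7], Li and Shu [8] showed that the ball of $\mathbb R^m$ requires order exactly $m$ without auxiliary variables, and $\lceil2\sqrt{m-1}\rceil$ with them. Their bounds do not involve solution sets.

In the extreme case $a=b=0$, our results give $r\ge2^{(m-1)/2}$. The algebra behind that case is classical: the cone is then the image of a semidefinite cone under a positive projection, a situation described by Effros and Størmer [4]. Clifford algebras similarly force exponential size in the work of Prakash, Sikora, Varvitsiotis and Wei [9], which builds on Tsirelson's. Our contribution is the sharp dependence on nonzero defects.

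Section 2 defines the defects and translates the question into one about spaces of rectangular matrices. Section 3 bounds the dimension of such spaces. The main theorems are stated and proved in Section 4.

## 2 Duality theory for semidefinite reformulations

### 2.1 Convex reformulations and their defects

Let $K\subset\mathbb R^{m+1}$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior. We view $\mathbb S:=\mathcal S^{r_1}\times\dots\times\mathcal S^{r_k}$ as a space of block diagonal matrices, of *total order* $\sum_i r_i$.

**Definition 1.** A *convex reformulation* of $K$ consists of three $C^1$ mappings of $z=(s,u)\in\mathbb R^{m+1}\times\mathbb R^l$: a convex function $\psi$, an $\mathbb S$-valued mapping $G$ that is concave for $\succeq$, and an affine mapping $E$. Call $z$ feasible if $G(z)\succeq0$ and $E(z)=0$. We require the following.

(i) If $s\notin K$, no $(s,u)$ is feasible. If $s\in K$, the minimum of $\psi(s,\cdot)$ over feasible points is $0$, attained on a nonempty set $U(s)$.

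(ii) For each $y\in K^+$, the problem
$$\operatorname{Min}_z\ y\cdot s+\psi(z);\quad G(z)\succeq0,\quad E(z)=0\tag{$P_y$}$$
has a nonempty set $\Lambda(y)$ of Lagrange multipliers.

The reformulation is *linear* if $\psi$ and $G$ are affine.

Given (i), condition (ii) holds whenever $G$ is positive definite at some feasible point. The solutions of $(P_y)$ are the points $z$ with $s\in K\cap y^\perp$ and $u\in U(s)$. By convexity they all have the same multipliers $(Y,\lambda)$, characterized by
$$Y\succeq0,\quad Y\cdot G(z)=0,\quad (y,0)+\nabla\psi(z)=DG(z)^\top Y+DE(z)^\top\lambda.\tag{3}$$
We fix $u^*\in U(0)$. The point $z^*:=(0,u^*)$ solves every $(P_y)$.

**Lemma 2.** *The dimension $a$ of $U(s)$ is constant on $\operatorname{int}K$, and the dimension $b$ of $\Lambda(y)$ is constant on $\operatorname{int}K^+$. The graphs of $U$ and $\Lambda$ are convex, of dimensions $m+1+a$ and $m+1+b$.*

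*Proof.* The graph of $U$ is the set of feasible points with $\psi\le0$. The graph of $\Lambda$ is given by $y\in K^+$ and (3) at $z^*$. Both are convex, and they project onto $K$ and $K^+$. A fibre over an interior point meets the relative interior of the graph, so it has codimension $m+1$ in the graph. ∎

We call $a$ and $b$ the *primal and dual defects*. They are unchanged by a linear change of coordinates in $\mathbb R^{m+1}$. For $K=Q_{m+1}$, the reformulated version of (SOCP) is
$$\operatorname{Min}_{x,u}\ f(x)+\sum_j\psi(g^j(x),u^j);\quad G(g^j(x),u^j)\succeq0,\quad E(g^j(x),u^j)=0,\quad j=1,\dots,J.\tag{SDP}$$

**Proposition 3.** *Let $(x,y)$ satisfy the first-order optimality system of (SOCP). Then $x$, together with any $u^j\in U(g^j(x))$ and any $(Y^j,\lambda^j)\in\Lambda(y^j)$, satisfies the first-order optimality system of (SDP).*

*Proof.* By complementarity, $(g^j(x),u^j)$ solves $(P_{y^j})$, so (3) holds there. This gives feasibility, complementarity and stationarity in $u^j$. By (3) and the chain rule, stationarity in $x$ reduces to $\nabla f(x)=\sum_jDg^j(x)^\top y^j$. ∎

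Thus each interior $g^j(x)$ contributes $a$ dimensions, and each interior $y^j$ contributes $b$.

**Example 4.** For (1), the graph of $\Lambda$ is parametrized by all $Y\succeq0$ in $\mathcal S^{m+1}$. Hence $a=0$ and $b=m(m+1)/2$.

Next take $c,e\in\operatorname{int}Q_{m+1}$, and minimize $c\cdot x$ subject to $x\in Q_{m+1}$ and $x+e\in Q_{m+1}$. The solution $x=0$ is nondegenerate, with multiplier $(c,0)$ and critical cone $\{0\}$. It is therefore strongly regular [3, Thm 30]. After any convex reformulation, the primal-dual solutions form a convex set of dimension at least $a+b$. Strong regularity is lost unless $a=b=0$.

### 2.2 Curved cones and spaces of matrices

**Definition 5.** A proper cone $K$ is *curved* if, in suitable linear coordinates, there is a $C^2$ function $\kappa$ with positive definite Hessian on an open ball of $\mathbb R^n$ such that, on this ball,
$$s(t):=(1,t,\kappa(t))\in K,\qquad y(t):=(\nabla\kappa(t)\cdot t-\kappa(t),\,-\nabla\kappa(t),\,1)\in K^+.$$

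This says that a piece of the boundary of a cross-section of $K$ has positive curvature. Note that
$$s(t)\cdot y(t')=\kappa(t)-\kappa(t')-\nabla\kappa(t')\cdot(t-t').\tag{4}$$
In the coordinates
$$\alpha:=s_0+s_1,\qquad\xi:=(s_2,\dots,s_m),\qquad\beta:=s_0-s_1,\tag{5}$$
the cone $Q_{m+1}$ is given by $\alpha,\beta\ge0$ and $\alpha\beta\ge\|\xi\|^2$. It is curved, with $\kappa(t)=\|t\|^2$.

**Definition 6.** A *matrix space of format* $(r_1,\dots,r_k)$ is a linear space $\mathcal A$ of block diagonal $q\times p$ matrices, with blocks of fixed sizes $q_i\times p_i$, where $p_i,q_i\ge0$ and $p_i+q_i\le r_i$. We set
$$\mathcal T_1:=\operatorname{span}\{AA^\top;\ A\in\mathcal A\},\qquad \mathcal T_2:=\operatorname{span}\{A^\top A;\ A\in\mathcal A\},\qquad d_i:=\dim\mathcal T_i.$$

The next lemma is a version of the cone factorization of Gouveia, Parrilo and Thomas [6] that keeps track of dimensions.

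**Lemma 7.** *Given a convex reformulation of $K$, there are linear subspaces $\mathcal X,\mathcal Y$ of $\mathbb R^{m+1}\times\mathbb S$ such that:*

*(i) $\dim\mathcal X\le m+1+a$ and $\dim\mathcal Y\le m+1+b$;*

*(ii) $X\cdot Y=s\cdot y$ for all $(s,X)\in\mathcal X$ and $(y,Y)\in\mathcal Y$;*

*(iii) each $s\in K$ has some $X\succeq0$ with $(s,X)\in\mathcal X$, and each $y\in K^+$ has some $Y\succeq0$ with $(y,Y)\in\mathcal Y$.*

*Proof.* Fix $(Y^0,\lambda^0)\in\Lambda(0)$. Let $P_0$ and $P_1$ be the orthogonal projectors onto $\ker G(z^*)$ and $\ker Y^0$. Both are block diagonal. For $z=(s,u)$ in the graph of $U$, concavity gives
$$X(z):=P_0\,[DG(z^*)(z-z^*)]\,P_0\succeq P_0G(z)P_0\succeq0.$$

Let $(Y,\lambda)\in\Lambda(y)$. Complementarity gives $Y=P_0YP_0$. Moreover, $\psi$ and $E$ vanish on the segment $[z^*,z]$. Taking the inner product of the last relation in (3), at $z^*$, with $z-z^*$, we obtain $X(z)\cdot Y=s\cdot y$. In particular $X(z)\cdot Y^0=0$. Hence $X(z)=P_1X(z)P_1$, and
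$$X(z)\cdot P_1YP_1=s\cdot y.$$

Let $\mathcal X$ be spanned by the pairs $(s,X(z))$, and $\mathcal Y$ by the pairs $(y,P_1YP_1)$. Then (ii) and (iii) hold. These pairs are linear functions of $z-z^*$ and of $(y,Y-Y^0,\lambda-\lambda^0)$, respectively, so (i) follows from Lemma 2. ∎

Li and Shu [8] count the dimension of the family of faces that lie over the boundary of the ball. We use the derivative of this family, together with its products.

**Proposition 8.** *If a curved cone has a convex reformulation with block orders $r_1,\dots,r_k$ and defects $a,b$, then there is a matrix space of format $(r_1,\dots,r_k)$ with*
$$\dim\mathcal A=n,\qquad d_1\le a+1,\qquad d_2\le b+1.$$

*Proof.* a) By Lemma 7(ii) and (iii), $K$ is the projection of $\{(s,X)\in\mathcal X;\ X\succeq0\}$. Hence $K$ is semialgebraic. So are $\kappa(t)=\min\{\beta;\ (1,t,\beta)\in K\}$ and its gradient.

Let $X(t)$ and $Y(t)$ be the positive semidefinite matrices of least norm with $(s(t),X(t))\in\mathcal X$ and $(y(t),Y(t))\in\mathcal Y$. These are semialgebraic functions of $t$. A semialgebraic function on a ball is smooth on a dense open subset [2]. We may therefore fix $t_0$ near which $\kappa$, $X$ and $Y$ are $C^3$ and all blocks have constant rank.

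Near $t_0$ we can write
$$X(t)=F(t)F(t)^\top,\qquad Y(t)=H(t)H(t)^\top,$$
with $C^3$ block diagonal factors of full column rank. For instance, take $F(t)=X(t)R\,(R^\top X(t)R)^{-1/2}$, where the columns of $R$ form a blockwise basis of the range of $X(t_0)$. Lemma 7(ii) gives
$$\|H(t')^\top F(t)\|^2=s(t)\cdot y(t').\tag{6}$$
By (4), $H(t)^\top F(t)=0$. So the ranks $p_i$ and $q_i$ of the $i$th blocks of $F$ and $H$ satisfy $p_i+q_i\le r_i$.

b) From now on, omitted arguments equal $t_0$, and primes on $F,H,X$ denote derivatives in a direction $v\in\mathbb R^n$. Set
$$A(v):=H^\top F'=-H'^\top F.\tag{7}$$
Taking $t=t_0+\tau v$ and $t'=t_0$ in (4) and (6), and letting $\tau\to0$, gives $\|A(v)\|^2=\frac12D^2\kappa(v,v)$. Thus $\mathcal A:=A(\mathbb R^n)$ has dimension $n$, and it has the required format.

c) Let $\Pi$ be the orthogonal projector onto $\ker X(t_0)$, and let $\mathcal Z$ be the image of $\mathcal X$ under $(s,X)\mapsto\Pi X\Pi$. Since $\Pi F=0$ and $X'=F'F^\top+FF'^\top$, the kernel of this mapping contains the value and all first derivatives of $(s(t),X(t))$ at $t_0$. Their first components already span a space of dimension $m$. Hence $\dim\mathcal Z\le a+1$. Moreover,
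$$Z(v):=\Pi F'F'^\top\Pi=\lim_{\tau\to0}\tau^{-2}\,\Pi X(t_0+\tau v)\Pi\in\mathcal Z.\tag{8}$$
As $\Pi H=H$, we have $A(v)A(v)^\top=H^\top Z(v)H$. Therefore $d_1\le a+1$.

The value and first derivatives of $y(t)$ also span a space of dimension $m$, because $D^2\kappa$ is invertible. The same argument, applied to $\mathcal Y$ and the second expression in (7), gives $d_2\le b+1$. ∎

### 2.3 The case of the second-order cone

For $Q_{m+1}$, Proposition 8 has a converse.

**Proposition 9.** *Let $\mathcal A$ be an $n$-dimensional matrix space of format $(r_1,\dots,r_k)$. Then $Q_{m+1}$ has a convex reformulation with $G$ linear, $\psi$ quadratic, block orders at most $r_1,\dots,r_k$, and*
$$a\le d_1-1,\qquad b\le d_2-1.$$
*Adding blocks of order $2$ yields a linear reformulation with the same defects.*

*Proof.* a) Let $A:\mathbb R^n\to\mathcal A$ be a linear isometry. Let $\mathcal V$ be the space of matrices
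$$Y=\begin{pmatrix}\tilde\beta I_q&A(\tilde\xi)\\ A(\tilde\xi)^\top&T\end{pmatrix},\qquad \tilde\beta\in\mathbb R,\quad\tilde\xi\in\mathbb R^n,\quad T\in\mathcal T_2.$$
After reordering coordinates, $\mathcal V$ is a subspace of $\mathbb S:=\prod_i\mathcal S^{p_i+q_i}$. Let $\mathcal V^\perp$ be its orthogonal complement there. Using (5), take $u=(S,W)\in\mathcal T_1\times\mathcal V^\perp$ and
$$\psi:=\|W\|^2,\qquad G:=\begin{pmatrix}S&A(\xi)\\A(\xi)^\top&\alpha I_p\end{pmatrix}+W,\qquad E:=\beta-\operatorname{Tr}S.$$
For $Y\in\mathcal V$, put $\tilde\alpha:=\operatorname{Tr}T$, and let $\pi(Y)$ be the vector whose coordinates (5) are $(\tilde\alpha,\tilde\xi,\tilde\beta)$. Identically in $(s,u)$,
$$Y\cdot G+\tilde\beta E=\alpha\tilde\alpha+2\xi\cdot\tilde\xi+\beta\tilde\beta=2\,s\cdot\pi(Y).\tag{9}$$

b) Every point of $Q_{m+1}$ equals $\pi(Y)$ for some $Y\succeq0$ in $\mathcal V$. Indeed, fix $T_0\succeq0$ in $\mathcal T_2$ with unit trace. If $\tilde\beta=0$, take $T=\tilde\alpha T_0$. Otherwise take
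$$T=\tilde\beta^{-1}A(\tilde\xi)^\top A(\tilde\xi)+(\tilde\alpha-\tilde\beta^{-1}\|\tilde\xi\|^2)\,T_0.$$
By (9) and self-duality of $Q_{m+1}$, feasibility of $(s,u)$ implies $s\in Q_{m+1}$.

Conversely, for $s\in Q_{m+1}$, the analogous choice of $S$ gives a feasible point with $W=0$. So Definition 1(i) holds. Also, $U(s)$ lies in $\{S\in\mathcal T_1;\ \operatorname{Tr}S=\beta\}\times\{0\}$, whence $a\le d_1-1$.

c) At $z^*=0$, system (3) says that $Y\succeq0$ and $Y\cdot G+\lambda E=y\cdot s$ identically. Varying $W$, $S$ and $s$ in turn, we see that this identity is equivalent to
$$Y\in\mathcal V,\qquad\lambda=\tilde\beta,\qquad 2\pi(Y)=y.$$
By b), multipliers exist for every $y\in Q_{m+1}$. For fixed $y$, only $T$ can vary, and its trace is prescribed. Hence $b\le d_2-1$.

d) Let $w_i$ be orthonormal coordinates of $W$. Replace $\psi$ by $\sum_i\tau_i$, with new variables $\tau_i$ and constraints $\left(\begin{smallmatrix}\tau_i&w_i\\w_i&1\end{smallmatrix}\right)\succeq0$. At every solution, $\tau_i=w_i=0$. Complementarity and stationarity in $\tau_i$ force each new multiplier to be $\operatorname{diag}(1,0)$. The remaining conditions are unchanged, and so are the defects. ∎

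When $\mathcal A$ consists of all $q\times p$ matrices, this is the lift of [8, eq. (1.1)] with the term $W$ added. That term confines the multipliers to $\mathcal V$.

## 3 A Hurwitz–Radon inequality for arbitrary matrix spaces

We use the following classical result; see [11].

**Theorem 10 (Hurwitz, Radon).** *The largest dimension of a linear space of real $h\times h$ matrices, all of which are scalar multiples of orthogonal matrices, is $\rho(h)$.*

We call a space attaining this bound a *Hurwitz space*. It has format $(2h)$, and $d_1=d_2=1$.

For a linear space $\mathcal B$ of symmetric matrices, put
$$\operatorname{sq}\mathcal B:=\operatorname{span}\{B^2;\ B\in\mathcal B\}.$$
This space contains $BC+CB$ for all $B,C\in\mathcal B$. We call $\mathcal B$ *central* if its elements commute with those of $\operatorname{sq}\mathcal B$.

The next proof applies a standard observation on linear syzygies of quadrics (compare Eisenbud and Koh [5]) to the relation $BB^2=B^2B$.

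**Lemma 11.** *Among the subspaces $\mathcal C\subset\mathcal B$ that maximize $\dim\mathcal C-\dim\operatorname{sq}\mathcal C$, any one of least dimension is central.*

*Proof.* Suppose that such a $\mathcal C$ is not central. Choose a linear form $\ell$ on matrices for which the bilinear form
$$\omega(B,S):=\ell(BS-SB),\qquad (B,S)\in\mathcal C\times\operatorname{sq}\mathcal C,$$
has rank $e\ge1$. Its left kernel $\mathcal C_1$ and its right kernel both have codimension $e$. Expanding the products gives
$$\omega(C,B^2)=-\omega(B,BC+CB)\qquad\text{for all }B,C\in\mathcal C.$$
The right-hand side vanishes for $B\in\mathcal C_1$. So $\operatorname{sq}\mathcal C_1$ lies in the right kernel, and $\dim\operatorname{sq}\mathcal C_1\le\dim\operatorname{sq}\mathcal C-e$. Thus $\mathcal C_1$ is a maximizer of smaller dimension, a contradiction. ∎

**Theorem 12.** *Let $\mathcal A$ be a matrix space of format $(r_1,\dots,r_k)$. There are an integer $d$ with $0\le d\le\min(d_1,d_2)$, and positive integers $h_1,\dots,h_d$ with*
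$$2h_j\le\max_ir_i,\qquad\sum_j2h_j\le\sum_ir_i,$$
*such that*
$$\dim\mathcal A\le\sum_{j=1}^d\rho(h_j)+(d_1-d)+(d_2-d).\tag{10}$$

*Proof.* a) We first pass to symmetric matrices. Define
$$\mathcal B:=\left\{\begin{pmatrix}0&A\\A^\top&0\end{pmatrix};\ A\in\mathcal A\right\},\qquad\Gamma:=\begin{pmatrix}I_q&0\\0&-I_p\end{pmatrix},$$
and let $\mathcal T:=\{\operatorname{diag}(S_1,S_2);\ S_i\in\mathcal T_i\}$. Every element of $\mathcal B$ anticommutes with $\Gamma$. Also $\operatorname{sq}\mathcal B\subset\mathcal T=\Gamma\mathcal T$ and $\dim\mathcal T=d_1+d_2$. The space $\mathbb R^{q+p}$ is an orthogonal sum of coordinate blocks of dimensions $p_i+q_i$, each invariant under $\mathcal B$ and $\Gamma$.

Take $\mathcal C$ as in Lemma 11, possibly $\{0\}$, and set $d:=\dim\operatorname{sq}\mathcal C$. Since $\mathcal C$ is central, $\operatorname{sq}\mathcal C$ is a commuting family of symmetric matrices. Write its joint spectral decomposition as
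$$S=\sum_\chi\chi(S)\Pi_\chi,\qquad S\in\operatorname{sq}\mathcal C.$$
Here the $\chi$ are distinct linear forms, and the $\Pi_\chi$ are nonzero orthogonal projectors with sum $I$. Each $\Pi_\chi$ commutes with $\mathcal C$, with $\Gamma$, and with the projectors onto the coordinate blocks.

b) We bound $\dim\mathcal C$. The forms $\chi$ separate the points of $\operatorname{sq}\mathcal C$, so they include a basis $\chi_1,\dots,\chi_d$ of its dual. For each $j$, choose a nonzero intersection $L_j$ of the range of $\Pi_{\chi_j}$ with a coordinate block. It is invariant under $\mathcal C$ and $\Gamma$, and
$$B^2=\chi_j(B^2)I\quad\text{on }L_j,\qquad B\in\mathcal C.$$

As $\chi_j\ne0$, some $B\in\mathcal C$ is invertible on $L_j$. It exchanges the two eigenspaces $L_j^\pm$ of $\Gamma$ in $L_j$, so they have a common dimension $h_j$. The spaces $L_j$ are mutually orthogonal and each lies in one block. This gives the stated bounds on the $h_j$.

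The restriction $B:L_j^+\to L_j^-$ is a multiple of an isometry, and it vanishes iff $\chi_j(B^2)=0$. By Theorem 10, these restrictions form a space of dimension at most $\rho(h_j)$. If they vanish for all $j$, then $B^2=0$, and so $B=0$. Therefore
$$\dim\mathcal C\le\sum_j\rho(h_j).\tag{11}$$

c) We next account for the elements of $\mathcal B$ that mix the eigenspaces. Define the projection
$$O(X):=X-\sum_\chi\Pi_\chi X\Pi_\chi.$$
Let $\mathcal D:=\mathcal B\cap\ker O$, which contains $\mathcal C$, and let $e:=\dim\mathcal B-\dim\mathcal D$.

The quadratic forms $B\mapsto\chi(B^2)$ on $\mathcal C$ are pairwise distinct. Choose $B_0\in\mathcal C$ at which their values are pairwise distinct. For $B\in\mathcal B$,
$$O(B_0B+BB_0)=B_0O(B)+O(B)B_0.$$
If this matrix vanishes, then $O(B)$ commutes with $B_0^2$, hence with every $\Pi_\chi$, and so $O(B)=0$. Thus the linear mapping $B\mapsto O(B_0B+BB_0)$ from $\mathcal B$ to $O(\mathcal T)$ has kernel $\mathcal D$ and rank $e$. It follows that
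$$\dim(\mathcal T\cap\ker O)\le d_1+d_2-e.\tag{12}$$

d) Both $\operatorname{sq}\mathcal D$ and $\Gamma\operatorname{sq}\mathcal C$ lie in $\mathcal T\cap\ker O$. They are orthogonal. Indeed, any $B\in\mathcal D$ commutes with any $S\in\operatorname{sq}\mathcal C$ and anticommutes with $\Gamma$, so
$$\operatorname{Tr}(\Gamma SB^2)=\operatorname{Tr}(B\Gamma SB)=-\operatorname{Tr}(\Gamma SB^2).$$
By (12), $\dim\operatorname{sq}\mathcal D\le d_1+d_2-e-d$. The maximizing property of $\mathcal C$ now yields
$$\dim\mathcal A=e+\dim\mathcal D\le e+\dim\operatorname{sq}\mathcal D+\dim\mathcal C-d\le\dim\mathcal C+d_1+d_2-2d.$$
Together with (11), this proves (10).

Finally, let $S=\operatorname{diag}(S_1,S_2)\in\operatorname{sq}\mathcal C\subset\operatorname{sq}\mathcal D$. The same orthogonality gives $\Gamma S\cdot S=0$, that is, $\|S_1\|=\|S_2\|$. Both projections $\operatorname{sq}\mathcal C\to\mathcal T_i$ are therefore injective, and $d\le\min(d_1,d_2)$. ∎

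## 4 Least defects of semidefinite reformulations

### 4.1 Blocks of bounded order

**Theorem 13.** *Let $m\ge2$ and $r\ge2$.*

*(i) Every convex reformulation of a curved cone in $\mathbb R^{m+1}$, with blocks of order at most $r$, satisfies*
$$a+b+2\ge\frac{2(m-1)}{\nu(r)}.\tag{13}$$
*If $r\ge4$, it satisfies the stronger inequality (2).*

*(ii) Among the convex reformulations of $Q_{m+1}$ with blocks of order at most $r$,*
$$\min\ \max(a,b)=\left\lceil\frac{m-1}{\nu(r)}\right\rceil-1,$$
*and the minimum is attained by a linear reformulation.*

*Proof.* (i) Take $\mathcal A$ from Proposition 8. If $r\ge4$, then $\nu(r)\ge2$, and Theorem 12 gives
$$n\le(\nu(r)-2)d+d_1+d_2\le(\nu(r)-2)(\min(a,b)+1)+a+b+2.$$
This is (2). Since $|a-b|\le\frac12\nu(r)|a-b|$, it implies (13).

If $r\le3$, then $\nu(r)=1$. We prove $2\dim\mathcal A\le d_1+d_2$ by induction on $\dim\mathcal A$. Choose a block on which $\mathcal A$ is nonzero. Its size is $1\times1$, $1\times2$ or $2\times1$, so restriction to this block has rank $e\in\{1,2\}$. The restrictions of $\mathcal T_1$ and $\mathcal T_2$ to this block have total dimension $1+1$ if $e=1$, and $1+3$ if $e=2$. Passing to the kernel of the restriction lowers $\dim\mathcal A$ by $e$ and $d_1+d_2$ by at least $2e$. The claim follows, and so does (13).

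(ii) The lower bound follows from (13). For the upper bound, let $L:=\lceil n/\nu(r)\rceil$, and choose $h$ with $2h\le r$ and $\rho(h)=\nu(r)$. The block diagonal direct sum of $L$ Hurwitz spaces of $h\times h$ matrices has dimension at least $n$, and $d_1=d_2=L$. Apply Proposition 9 to an $n$-dimensional subspace. ∎

This construction splits the cone into smaller ones, as Ben-Tal and Nemirovski do in [1], and uses a Clifford representation for each piece. The theorem shows that no coupling between blocks can lower $\max(a,b)$. By (13), the same construction minimizes $a+b$ to within one unit.

**Example 14.** For $m=1001$, the arrow matrix has order $1002$ and dual defect $501501$. The least value of $\max(a,b)$ is $999$ for $r=2$, $124$ for $r=16$, and $58$ for $r=1002$. If $r=1002$ and one defect is required to vanish, then (2) forces the other to be at least $983$.

### 4.2 Bounded total order

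Put $\rho_k:=\rho(2^k)$. Let $\varphi:[0,\infty)\to(0,1]$ be the piecewise linear function whose graph joins, in order, the points
$$V_*:=(0,1),\qquad V_k:=\left(\frac{2^{k+1}}{\rho_k},\frac2{\rho_k}\right),\quad k=3,4,\dots$$
Thus $\varphi(\mu)=1-\frac38\mu$ on $[0,2]$, and $\varphi(\mu)\sim1/\log_2\mu$ as $\mu\to\infty$.

**Lemma 15.** *The function $\varphi$ is convex, decreasing and $\frac38$-Lipschitz. Moreover, $\varphi(2^{k+1}/\rho_k)\le2/\rho_k$ for every $k\ge0$.*

*Proof.* The first slope is $-3/8$. For $c\ge1$, the slope between $V_k$ and $V_{k+1}$ is
$$-\frac{2}{(8c-1)16^c}\quad\text{if }k=4c-1,\qquad-\frac1{8c\,16^c}\quad\text{if }k\in\{4c,4c+1,4c+2\}.$$
These slopes are negative and nondecreasing. The last assertion is an equality for $k\ge3$. For $k\le2$ it reads $\varphi(2)=1/4\le2^{1-k}$. ∎

**Theorem 16.** *Let $m\ge2$ and $n=m-1$.*

*(i) Every convex reformulation of a curved cone in $\mathbb R^{m+1}$, of total order at most $N$, satisfies*
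$$a+b\ge n\,\varphi(N/n)-2.$$

*(ii) For every integer $N\ge\lceil2\sqrt n\rceil$, the cone $Q_{m+1}$ has a convex reformulation of total order at most $N$, with linear constraints and quadratic cost, such that*
$$a+b\le n\,\varphi(N/n)+C(\sqrt m+\log N),$$
*where $C$ is an absolute constant.*

No convex reformulation exists for smaller $N$, since Proposition 8 gives $n\le pq\le N^2/4$, in agreement with [8].

*Proof.* (i) Apply Proposition 8 and Theorem 12. Replace each $h_j$ by the largest power of two dividing it, which preserves $\rho(h_j)$. Let $n'\ge n$ be the right-hand side of (10).

Give weight $\rho(h_j)/n'$ to the point $2h_j/\rho(h_j)$, and weight $(d_1+d_2-2d)/n'$ to the point $0$. These weights are nonnegative and sum to one. The weighted mean is at most $N/n'\le N/n$. By Lemma 15 and Jensen's inequality,
$$\varphi(N/n)\le\frac{2d+(d_1+d_2-2d)}{n'}\le\frac{a+b+2}{n}.$$

(ii) Set $N_0:=\lceil2\sqrt n\rceil$ and $\mu:=(N-N_0)/n$. Write $(\mu,\varphi(\mu))$ as a convex combination of two consecutive points among $V_*,V_3,V_4,\dots$ Denote the weights by $\theta_*$ and $\theta_k$, all but two being zero. Since $\mu\le N$, the indices with nonzero weight satisfy $\rho_k=O(\log N)$.

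For each such $k$, take $\lfloor\theta_kn/\rho_k\rfloor$ Hurwitz spaces of $2^k\times2^k$ matrices. Their direct sum has total order at most $\mu n=N-N_0$, and
$$d_1+d_2\le n(\varphi(\mu)-\theta_*).$$
Its dimension is $n-n_0$, where $0\le n_0\le n$ and $n_0\le\theta_*n+O(\log N)$.

If $n_0>0$, choose $p_0,q_0$ with $p_0+q_0=\lceil2\sqrt{n_0}\rceil\le N_0$ and $|p_0-q_0|\le1$. Then $p_0q_0\ge n_0$. Add, as one more block, any $n_0$-dimensional space of $q_0\times p_0$ matrices. This increases $d_1+d_2$ by at most
$$\tfrac12p_0(p_0+1)+\tfrac12q_0(q_0+1)=n_0+O(\sqrt{n_0}).$$

The resulting space has dimension $n$, total order at most $N$, and $d_1+d_2\le n\varphi(\mu)+O(\sqrt m+\log N)$. By Lemma 15, $n\varphi(\mu)\le n\varphi(N/n)+\frac38N_0$. Proposition 9 completes the proof. ∎

In particular, every convex reformulation of $Q_{m+1}$ with total order $o(m)$ has $a+b\ge(1-o(1))m$. For $N\le2n$, the optimal slope $-3/8$ comes from the Hurwitz space of $8\times8$ matrices, that is, from octonion multiplication. For $N=\lfloor m^{1+\varepsilon}\rfloor$ with $\varepsilon>0$ fixed, the least value of $a+b$ is asymptotic to $m/(\varepsilon\log_2m)$.

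### 4.3 Cones of other norms

Large blocks bring both defects of $Q_{m+1}$ down to zero. For other norms, a third-order term prevents this.

**Proposition 17.** *Let $1<\gamma<\infty$ and $\gamma\ne2$. Every convex reformulation of $\{s\in\mathbb R^{m+1};\ s_0\ge\|\bar s\|_\gamma\}$, of any size, satisfies $a+b\ge(m-7)/2$.*

*Proof.* a) The cone is curved, with $\kappa(t)=-(1-\sum_it_i^\gamma)^{1/\gamma}$ on a ball where $t_i>0$ and $\sum_it_i^\gamma<1$. We use the notation of the proof of Proposition 8, and write $\kappa'''$ for $D^3\kappa(v,v,v)$.

Compare the terms in $\tau^3$ of (4) and (6), first at $(t,t')=(t_0+\tau v,t_0)$ and then at $(t_0,t_0+\tau v)$. This gives
$$A(v)\cdot H^\top F''=\kappa'''/6,\qquad A(v)\cdot H''^\top F=-\kappa'''/3.$$
Differentiating $H^\top F=0$ twice, we deduce $\kappa'''=12\,A(v)\cdot H'^\top F'$.

Write $F'=FM(v)+\Pi F'$, with $M$ linear in $v$. By (7) and (8),
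$$\kappa'''/12=-\operatorname{Tr}\big(A(v)^\top A(v)M(v)\big)+\operatorname{Tr}\big(H'^\top Z(v)H\big).$$
Impose $\operatorname{Tr}(TM(v))=0$ for all $T\in\mathcal T_2$, $\operatorname{Tr}(H'^\top ZH)=0$ for all $Z\in\mathcal Z$, and $\nabla\kappa\cdot v=0$. These linear conditions on $v$ define a subspace $V$ of codimension at most $a+b+3$, on which $\kappa'''=0$.

b) Differentiate $\sum_it_i^\gamma+(-\kappa(t))^\gamma=1$ three times along $v\in V$. Since $\gamma\notin\{1,2\}$, we get $\sum_ic_iv_i^3=0$, where $c_i:=(t_0)_i^{\gamma-3}>0$.

Choose $w\in V$ whose support contains the supports of all elements of $V$. By polarization, the bilinear form $\sum_ic_iw_iv_i\tilde v_i$ vanishes on $V\times V$. This form is nondegenerate on the vectors supported in the support of $w$. Hence $\dim V\le n/2$, and $a+b+3\ge n/2$. ∎

**Remark 18.** Convexity is needed in Theorem 13. Take $\psi=0$ and the constraints $s=\operatorname{Arw}(u)u$ and $\operatorname{Arw}(u)\succeq0$. Then $U(s)$ consists of the Jordan square root of $s$ alone, and (3) at $z^*=0$ has the unique solution $Y=0$, $\lambda=y$.

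**Remark 19.** We have not determined all attainable pairs $(a,b)$. If $a=0$, as in [3], and $r$ is polynomial in $m$, then (2) gives $b\ge m-O(\log m)$. The space of row vectors gives $r=m$ and $b=m(m-1)/2-1$. Propositions 8 and 9 reduce the gap between these bounds to a question about matrix spaces with $d_1=1$, which we leave open.

## References

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001), 193–205.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] J. F. Bonnans and H. Ramírez C. Perturbation analysis of second-order cone programming problems. *Math. Program.* 104 (2005), 205–227. Statement numbers refer to INRIA Research Report 5293.

[4] E. G. Effros and E. Størmer. Positive projections and Jordan structure in operator algebras. *Math. Scand.* 45 (1979), 127–138.

[5] D. Eisenbud and J. Koh. Some linear syzygy conjectures. *Adv. Math.* 90 (1991), 47–76.

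[6] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013), 248–264.

[7] M. Kummer. Two results on the size of spectrahedral descriptions. *SIAM J. Optim.* 26 (2016), 589–601.

[8] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[9] A. Prakash, J. Sikora, A. Varvitsiotis and Z. Wei. Completely positive semidefinite rank. arXiv:1604.07199, 2016.

[10] P. Sampourmahani, M. Mohammadisiahroudi and T. Terlaky. On semidefinite representations of second-order conic optimization problems. arXiv:2301.12007, 2023.

[11] D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.

[12] C.-K. Sim and G. Zhao. A note on treating a second order cone program as a special case of a semidefinite program. *Math. Program.* 102 (2005), 609–613.
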